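\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{On the Asymptotic Exactness of Negative-Order Sibson Bounds in Convex Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sibson's $\alpha$-Mutual Information with $\alpha<0$ gives lower bounds on the risk of estimation. We prove that at high confidence these bounds are sharp, including the constant. For every dominated convex i.i.d.\ model, every affine functional with values in a $d$-dimensional normed space and every sample size, the minimax error at confidence $1-\delta$ equals the best negative-order bound up to a factor that tends to one as $\log(1/\delta)/d\to\infty$. Both are given by a single-letter formula, and the convergence is uniform over models, norms and sample sizes. If the densities are bounded relative to one member of the model, a dimension-free version holds with an additive term proportional to the constant-confidence risk. Two-point bounds and the Sibson bounds of order $\alpha>1$ are not exact in this sense. As an application, the optimal constant for estimating a mean under bounded directional moments of order $1<p<2$ is strictly larger in high dimension than on the line.
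\end{abstract}

\begin{IEEEkeywords}
R\'enyi Divergence, Sibson's Mutual Information, Minimax Quantiles, Modulus of Continuity, Heavy Tails
\end{IEEEkeywords}

\section{Introduction}
Sibson's $\alpha$-Mutual Information \cite{sibson} has become a tool for proving impossibility results in estimation \cite{EVG23,esposito26}. Esposito, Vandenbroucque and Gastpar \cite{EVG} extended it to $\alpha<0$ and showed that the negative orders bound the probability of a large error from below. Their work leaves open how good these bounds are, and whether they detect anything that the usual methods miss. Negative orders are also among the open directions discussed in \cite[Sec.~9.1]{EGI}.

We answer both questions for affine functionals of convex models, the setting of Donoho and Liu \cite{DL}, allowing the functional to be vector-valued. Let $R_n(\delta)$ be the smallest error with which $T(\theta)$ can be estimated from $n$ samples of $P_\theta$ at confidence $1-\delta$. Let $B_n(\delta)$ be the best lower bound on it that follows from \cite{EVG}. If the model is dominated and $T$ takes values in a $d$-dimensional normed space, then
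\begin{equation}\label{eq:main}
B_n(\delta)\;\sim\;R_n(\delta)\;\sim\;\sup_Q\ \rad\Big\{T(\theta):\ D(Q\|P_\theta)\le\frac{\log(1/\delta)}{n}\Big\}
\qquad\text{as }\ \frac{\log(1/\delta)}{d}\to\infty ,
\end{equation}
where $\rad$ is the radius of the smallest enclosing ball (Theorems \ref{thm:lower} and \ref{thm:finite}). The error terms are non-asymptotic. They do not depend on the sample space, the model, the norm or $n$, and the condition on $d$ cannot be weakened in general. For models with bounded densities, Theorem \ref{thm:free} covers functionals with values in any separable normed space.

The formula \eqref{eq:main} involves up to $d+1$ hypotheses at once. Pairs of hypotheses do not suffice, nor do the bounds of order $\alpha>1$ (Example \ref{ex:triangle}). Pairs already fail for estimating a mean without a variance (Theorem \ref{thm:heavy}).

The proof approaches the order $\alpha=0$ from both sides. A small negative order gives the lower bound. A small positive order gives an estimator, through a substitute for the empirical distribution that obeys a Sanov-type bound free of the alphabet size (Theorem \ref{thm:sets}). Convexity of the model makes the two sides meet. Our estimators may be randomised, and we make no claim about their computational cost.

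\section{Background and definitions}
Logarithms are natural, $C$ denotes universal constants, and throughout
\[
L=\log(1/\delta),\qquad 0<\delta<1 .
\]

\subsection{Sibson's $\alpha$-Mutual Information}
For probability measures $Q,P$ with densities $q,p$, the R\'enyi divergence of order $\gamma>0$ is
\[
D_\gamma(Q\|P)=\frac1{\gamma-1}\log\int q^\gamma p^{1-\gamma},
\]
and $D_1=D$ is the relative entropy. It is non-decreasing in $\gamma$, additive on products, and jointly convex for $\gamma\le1$ \cite{vEH}. For a set $\Pm$ we put $D_\gamma(Q\|\Pm)=\inf_{P\in\Pm}D_\gamma(Q\|P)$. By skew symmetry, the information of order $\alpha=-s<0$ defined in \cite{EVG} is
\begin{equation}\label{eq:sibson}
I_{-s}(W,X)=\frac{s}{1+s}\,\inf_{Q}D_{1+s}(P_W\times Q\,\|\,P_{WX}).
\end{equation}

\subsection{Convex Models}
\begin{definition}
A \emph{convex model} consists of a non-empty convex set $\Theta$, an affine map $\theta\mapsto P_\theta$ into the probability measures on a measurable space, and a bounded affine map $T$ from $\Theta$ into a separable normed space $\V$. It is \emph{dominated} if all $P_\theta$ have densities with respect to one $\sigma$-finite measure. Its \emph{minimax quantile} is
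\[
R_n(\delta)=\inf\Big\{\rho:\ \text{some }\hat T=\hat T(X^n)\text{ has }\sup_\theta P_\theta^{n}\big(\|\hat T-T(\theta)\|>\rho\big)\le\delta\Big\}.
\]
\end{definition}
Moment classes, smoothness classes of densities and mixture models are of this type, also after passing through a fixed noisy channel. Boundedness of $T$ costs nothing. If it fails, then $\theta_0$ and $(1-\eta)\theta_0+\eta\theta$ can be nearly indistinguishable while their values are arbitrarily far apart, so $R_n(\delta)=\infty$ for $\delta<1/2$.

Let $W$ be a finitely supported random element of $\Theta$, let $X^n\sim P_W^n$ given $W$, and put
\[
\tau_W(\rho)=\inf_{c\in\V}\mathbb P(\|T(W)-c\|>\rho).
\]
The bound of \cite[Cor.~2 and 5]{EVG} says that for every estimator and every $s>0$
\begin{equation}\label{eq:EVG}
\mathbb P\big(\|\hat T-T(W)\|>\rho\big)\ \ge\ \Big(\tau_W(\rho)\,e^{-I_{-s}(W,X^n)}\Big)^{(1+s)/s}.
\end{equation}
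It holds on any sample space. Indeed, the event has probability at least $\tau_W(\rho)$ when the data are independent of $W$, and H\"older's inequality changes the measure. We let $B_n(\delta)$ be the supremum of those $\rho$ for which the right side of \eqref{eq:EVG} exceeds $\delta$ for some $W$ and $s$, and $0$ if there are none. Thus $B_n(\delta)\le R_n(\delta)$.

For real-valued $T$, a two-point modulus determines the minimax risk up to constant factors, under regularity conditions \cite{DL,PW}. Juditsky and Nemirovski \cite{JN} obtained, for finite alphabets among other schemes, the explicit factor $2\log(2/\delta)/\log(1/(4\delta))$, which tends to $2$. Sharp constants are known in particular scalar problems, such as means under moment constraints \cite{BFLS,vPZ}. For vectors, Gupta, Hopkins and Price \cite{GHP} showed that combining scalar estimates can lose Jung's constant, and studied when this loss is necessary. General lower bounds on minimax quantiles appear in \cite{MVS,esposito26}.

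The closest precedent for the form of \eqref{eq:main} is the large-deviation minimax theorem of Puhalskii and Spokoiny \cite{PS}; see also \cite{vPEK}. It is a limit theorem for sequences of experiments that obey a large deviation principle, as when the model is fixed and $L$ is proportional to $n\to\infty$. The results below assume no such principle and hold at every sample size.

\section{Definition}
For $A\subset\V$ let
\[
\rad A=\sup_{F\subset A\text{ finite}}\ \inf_{c\in\V}\ \max_{a\in F}\|a-c\|,\qquad \rad\emptyset=0 .
\]
If $\dim\V=d<\infty$, this is the radius of the smallest ball containing $A$, and by Helly's theorem sets $F$ of at most $d+1$ points suffice.

\begin{definition}
The \emph{modulus of order $\gamma$} of a convex model is
\[
\omega_\gamma(t)=\sup_Q\ \rad\{T(\theta):\ D_\gamma(Q\|P_\theta)\le t\},\qquad t>0,
\]
where $Q$ ranges over all probability measures on the sample space. We write $\omega=\omega_1$.
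\end{definition}

\begin{remark}
The centre $Q$ need not belong to the model. The constraint bounds an information radius in the sense of Sibson: $\omega_{1+s}$ corresponds to the order $\alpha=-s$, and $\omega_{1-s}$ to $\alpha=s$. For finitely many laws, the radius that defines $\omega$ is the multivariate Chernoff divergence \cite{MNW}, also called the umlaut information of the channel \cite{umlaut}.
\end{remark}

\section{Properties}
R\'enyi divergences of nearby orders are not comparable in general. In a convex model, however, their moduli are.

\begin{theorem}\label{thm:prop}
For every convex model and every $t>0$:
\begin{enumerate}
\item $\omega_\gamma(t)$ is non-decreasing in $t$ and non-increasing in $\gamma$;
\item $\omega(Kt)\le K\omega(t)$ for $K\ge1$;
\item $(1-e^{-t})\rad T(\Theta)\le\omega_\gamma(t)\le\rad T(\Theta)$ for every $\gamma$;
\item for $0<s\le1/2$,
\[
\frac{\omega_{1-s}(t)}{c(s)}\le\omega(t)\le c(s)\,\omega_{1+s}(t),
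\qquad c(s)=\frac{1+s}{(1-s)^2}\,s^{-4s}\le1+Cs\log\frac1s .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1): This follows from the definition and the monotonicity of $D_\gamma$.

2): Fix $\theta_0$. Replace each $\theta$ by $K^{-1}\theta+(1-K^{-1})\theta_0$, and $Q$ by $K^{-1}Q+(1-K^{-1})P_{\theta_0}$. The radius is divided by $K$. By joint convexity the relative entropies are divided by at least $K$.

3): Take $Q=P_{\theta_0}$. Every $\theta'=e^{-t}\theta_0+(1-e^{-t})\theta$ satisfies $Q\le e^tP_{\theta'}$, hence $D_\gamma(Q\|P_{\theta'})\le t$. The upper bound is trivial.

4): Put $\kappa=(1-s)c(s)\ge1$. By 1) and 2), both inequalities follow once we show, for all $t$, that
\begin{equation}\label{eq:key}
(1-s)\,\omega_{1-s}(t)\le\omega_{1+s}(\kappa t).
\end{equation}
If $e^{-t}\le s$ this follows from 3), so assume $e^t<1/s$. Let $Q$ and $\theta_1,\dots,\theta_k$ satisfy $D_{1-s}(Q\|P_{\theta_i})\le t$, and let $q,p_1,\dots,p_k$ be densities with respect to a common measure.

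We first move the centre. Choose a probability vector $\pi$ minimising
\[
Z=\int g,\qquad g=\Big(\sum_i\pi_ip_i^s\Big)^{1/s}.
\]
H\"older's inequality gives $e^{-st}\le\int q^{1-s}g^s\le Z^s$. The partial derivatives of $g$ in $\pi$ are bounded by $s^{-1}\max_ip_i$, so we may differentiate under the integral. Minimality in the direction of the $i$-th vertex gives $\int g^{1-s}p_i^s\ge Z$. Let $Q^\star$ have density $g/Z$ and let $\bar\theta=\sum_i\pi_i\theta_i$. Since $g\le\sum_i\pi_ip_i$, we obtain
\[
D_{1-s}(Q^\star\|P_{\theta_i})\le-\log Z\le t,\qquad Q^\star\le e^tP_{\bar\theta}.
\]

Next we move the hypotheses to $\theta_i'=(1-s)\theta_i+s\bar\theta$, which multiplies the radius by $1-s$. Convexity preserves the bound $D_{1-s}(Q^\star\|P_{\theta'_i})\le t$, and now $r=dQ^\star/dP_{\theta_i'}\le e^t/s\le s^{-2}$. Let
\[
f_a(x)=\frac{x^a-1-a(x-1)}{a(a-1)},\qquad\text{so that}\quad f_a(1)=f_a'(1)=0,\quad f_a''(x)=x^{a-2}.
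\]
Comparing second derivatives gives $f_{1+s}\le s^{-4s}f_{1-s}$ on $[0,s^{-2}]$. Take expectations under $P_{\theta'_i}$ and use $\log(1+x)\le x$ twice:
\[
D_{1+s}(Q^\star\|P_{\theta_i'})\le(1+s)\E f_{1+s}(r)\le(1+s)s^{-4s}\E f_{1-s}(r)\le\kappa\,D_{1-s}(Q^\star\|P_{\theta_i'})\le\kappa t .
\]
This proves \eqref{eq:key}.
\end{proof}

\section{Bounds}
\subsection{Negative Orders}
The lower bound needs neither domination nor finite dimension.

\begin{theorem}\label{thm:lower}
For every convex model, every $n\ge1$ and every $L\ge16$,
\[
B_n(\delta)\ \ge\ \Big(1-C\frac{\log L}{\sqrt L}\Big)\,\omega(L/n).
\]
The order $\alpha=-L^{-1/2}$ achieves this. If $\dim\V=d$, priors with at most $d+1$ atoms suffice.
\end{theorem}
\begin{proof}
Put $s=L^{-1/2}$ and $nt=L-\frac2s\log\frac2s$. If $t\le0$ the claim is trivial for large $C$. Otherwise take $Q$ and $\theta_1,\dots,\theta_k$ with $D_{1+s}(Q\|P_{\theta_i})\le t$, and let $r>0$ be the radius of the points $a_i=T(\theta_i)$. In dimension $d$ we may assume $k\le d+1$.

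By the minimax theorem there is a prior $W$ on the $\theta_i$ such that $\E\|T(W)-c\|\ge r$ for all $c\in\V$. We claim that $\tau_W((1-s)r)\ge s/2$. If no $a_i$ is within $(1-s)r$ of $c$, there is nothing to check. Otherwise all $a_i$ are within $(1-s)r+2r$ of $c$, and the claim follows from
\[
r\le\E\|T(W)-c\|\le(1-s)r+2r\,\mathbb P\big(\|T(W)-c\|>(1-s)r\big).
\]

Choosing $Q^n$ in \eqref{eq:sibson} gives $\frac{1+s}{s}I_{-s}(W,X^n)\le nt$. At $\rho=(1-s)r$, the right side of \eqref{eq:EVG} therefore exceeds $(s/2)^{2/s}e^{-nt}=\delta$. Hence, by Theorem \ref{thm:prop},
\[
B_n(\delta)\ge(1-s)\,\omega_{1+s}(t)\ge\frac{1-s}{c(s)}\Big(1-2s\log\frac2s\Big)\omega(L/n).\qedhere
\]
\end{proof}

\subsection{Positive Orders}
On a finite alphabet one could take $Q$ to be the empirical distribution. The method of types would then cost a multiple of the alphabet size in the exponent. The next result replaces this cost by one that is logarithmic in the number of convex hypotheses.

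\begin{theorem}\label{thm:sets}
Let $\Pm_1,\dots,\Pm_M$ be non-empty convex sets of probability measures, all dominated by one $\sigma$-finite measure. Let $0<s<1$ and $t>0$. Call $J\subset\{1,\dots,M\}$ \emph{compatible} if a single $Q$ satisfies $D_{1-s}(Q\|\Pm_j)<t$ for all $j\in J$. There is a randomised rule $\hat J=\hat J(X^n)$ whose value is always compatible and such that
\begin{equation}\label{eq:sets}
P^n(j\notin\hat J)\le M^{(1-s)/s}e^{-nt}\qquad\text{for all }j\text{ and all }P\in\Pm_j .
\end{equation}
\end{theorem}
\begin{proof}
Suppose first that the alphabet is finite and that each $\Pm_j$ is a compact set of strictly positive mass functions. We construct $\hat Q=\hat Q(X^n)$ with
\begin{equation}\label{eq:sanov}
\E_{P^n}\exp\big(nD_{1-s}(\hat Q\|\Pm_j)\big)\le M^{(1-s)/s}\qquad\text{for all }j\text{ and all }P\in\Pm_j .
\end{equation}
By Markov's inequality, $\hat J=\{j:D_{1-s}(\hat Q\|\Pm_j)<t\}$ then satisfies \eqref{eq:sets}.

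Given a strictly positive probability vector $\lambda$, choose a mass function $q$ and elements $p_j\in\Pm_j$ that maximise
\[
\sum_j\lambda_j\log A_j,\qquad A_j=\sum_xq(x)^{1-s}p_j(x)^s=e^{-sD_{1-s}(q\|p_j)} .
\]
The maximising $q$ is strictly positive, because the derivative in $q(x)$ is infinite at zero. Stationarity in $q$ says that $\sum_j\lambda_jA_j^{-1}(p_j(x)/q(x))^s$ does not depend on $x$. Averaging under $q$ shows that it equals $1$. Thus, for every $x$,
\[
\lambda_j'(x)=\frac{\lambda_j}{A_j}\Big(\frac{p_j(x)}{q(x)}\Big)^{s}
\]
is again a strictly positive probability vector. Optimality of $p_j$ in the convex set $\Pm_j$ shows that
\[
e_j(x)=\frac1{A_j}\Big(\frac{q(x)}{p_j(x)}\Big)^{1-s}
\]
satisfies $\E_P\,e_j\le1$ for all $P\in\Pm_j$. The two quantities are related by
\begin{equation}\label{eq:telescope}
e_j(x)=\Big(\frac{\lambda_j}{\lambda'_j(x)}\Big)^{(1-s)/s}\exp D_{1-s}(q\|p_j).
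\end{equation}

Start from the uniform $\lambda$. At step $k$, compute $q_k$, $p_{j,k}$ and $e_{j,k}$ from the current $\lambda$, and then replace $\lambda$ by $\lambda'(X_k)$. Put $\hat Q=\frac1n\sum_kq_k$. The weights in \eqref{eq:telescope} telescope; they start at $1/M$ and never exceed $1$. With joint convexity, this gives for every data sequence
\[
\prod_{k=1}^ne_{j,k}(X_k)\ \ge\ M^{-(1-s)/s}\exp\sum_{k=1}^nD_{1-s}(q_k\|p_{j,k})\ \ge\ M^{-(1-s)/s}\exp\big(nD_{1-s}(\hat Q\|\Pm_j)\big).
\]
The function $e_{j,k}$ depends only on $X^{k-1}$. So the left side has expectation at most $1$ under every $P\in\Pm_j$, which proves \eqref{eq:sanov}.

In the general case we may take the dominating measure $\mu$ to be a probability measure. Randomised rules with values in the finite collection of compatible sets form a weak-$*$ compact subset of a power of $L^\infty(\mu^n)$, and each error probability is continuous on it. It therefore suffices to achieve \eqref{eq:sets}, up to an arbitrarily small additive error, for finitely many members of each $\Pm_j$.

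Approximate these finitely many densities within $\eta$ in $L^1(\mu)$ by strictly positive densities that are constant on the cells of one finite partition. Apply the first part to their convex hulls, with a threshold $t'<t$. Corresponding convex combinations $p,\tilde p$ satisfy, for every density $q$,
\[
\Big|\int q^{1-s}p^s-\int q^{1-s}\tilde p^s\Big|\le\int q^{1-s}|p-\tilde p|^s\le\eta^s .
\]
For small $\eta$, the output is therefore compatible for the original sets and the threshold $t$. The error probabilities change by at most $n\eta$. Let $\eta\downarrow0$ and then $t'\uparrow t$.
\end{proof}

\begin{remark}
Several ingredients of this proof are known. The law $q$ is an Augustin mean \cite{nakiboglu}. The functions $e_j$ come from least favourable pairs, as in robust testing \cite{lecam,birge} and in reverse R\'enyi projection \cite{LRR}. Choosing a forecast so that a mixture of bets cannot grow is the idea of defensive forecasting \cite{VTS}, and averaging sequential forecasts is used in \cite{YB}. Combined, they give a single centre $\hat Q$ for all hypotheses, with the coefficient $n$ in \eqref{eq:sanov}.
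\end{remark}

Theorem \ref{thm:sets} reduces sharp estimation to producing a list of candidates, and the list may be exponentially long.

\begin{corollary}\label{cor:list}
Consider a dominated convex model. Suppose that from $m<n$ samples one can compute at most $M$ points of $\V$ such that, under every $\theta$, one of them is within $r$ of $T(\theta)$ with probability at least $1-\delta/2$. Then for $0<s\le1/2$
\begin{equation}\label{eq:list}
R_n(\delta)\le c(s)\,\omega\Big(\frac{L+\log2+s^{-1}\log M}{n-m}\Big)+2r .
\end{equation}
\end{corollary}
\begin{proof}
Let $t$ be the argument of $\omega$ in \eqref{eq:list}. After an arbitrarily small increase of $r$ we may assume that the points lie in a fixed countable set, so no question of measurability arises. Given the list $c_1,\dots,c_M$, put $\Theta_j=\{\theta:\|T(\theta)-c_j\|\le r\}$ and discard the empty sets. Apply Theorem \ref{thm:sets} to the convex sets $\{P_\theta:\theta\in\Theta_j\}$ and the remaining $n-m$ samples.

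Since $\hat J$ is compatible, there are $\theta_j\in\Theta_j$, $j\in\hat J$, whose values $T(\theta_j)$ have radius at most $\omega_{1-s}(t)\le c(s)\omega(t)$. Output a nearly optimal centre of these values, or any point if there are none. With probability at least $1-\delta$, the true $\theta$ lies in some $\Theta_j$ with $j\in\hat J$. In that case $\|T(\theta)-T(\theta_j)\|\le2r$.
\end{proof}

\section{Minimax Risk}
Together with Theorem \ref{thm:lower}, the following theorem proves \eqref{eq:main}.

\begin{theorem}\label{thm:finite}
For every dominated convex model with $1\le\dim\V=d<\infty$, every $n\ge1$ and every $L\ge16d$,
\[
\Big(1-C\frac{\log L}{\sqrt L}\Big)\,\omega(L/n)\ \le\ B_n(\delta)\ \le\ R_n(\delta)\ \le\ \Big(1+C\sqrt{\frac dL}\,\log\frac Ld\Big)\,\omega(L/n).
\]
\end{theorem}
\begin{proof}
Only the last inequality remains to be shown. A ball of radius $\rho$ is covered by at most $(1+2\rho/r)^d$ balls of radius $r$. Hence any estimator with error $\rho>R_m(\delta/2)$ yields a list of that size for Corollary \ref{cor:list}. In both applications below we let $\rho\downarrow R_m(\delta/2)$.

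We first prove, by induction on $n$, the crude bound
\begin{equation}\label{eq:crude}
R_n(\delta)\le864\,\omega\Big(\frac{L+d}{n}\Big)\qquad\text{for all }\delta\in(0,1).
\end{equation}
For $n=1$, a constant estimator and Property 3) give $R_1(\delta)\le\rad T(\Theta)\le2\omega(1)$. For $n\ge2$, use Corollary \ref{cor:list} with $m=\lfloor n/2\rfloor$, $s=1/2$, $r=\rho/24$ and $M=49^d$. Write $w=\omega((L+d)/n)$. We have $c(1/2)=24$ and $L+\log2+2\log M\le9(L+d)$, so the first term of \eqref{eq:list} is at most $432w$ by Property 2). Since $m\ge n/3$, the induction hypothesis gives $R_m(\delta/2)\le864\cdot6w$. So the second term is also at most $432w$, and \eqref{eq:crude} follows.

Now put $s=\sqrt{d/L}\le1/4$. If $n<1/s$, then $L/n\ge1/s$, and Property 3) gives
\[
R_n(\delta)\le\rad T(\Theta)\le\omega(L/n)/(1-s).
\]
Otherwise let $m=\lceil sn\rceil\le2sn$. By \eqref{eq:crude}, $R_m(\delta/2)\le Cs^{-1}\omega(L/n)$. Take $r=s^2\rho$ and $M\le(3/s^2)^d$. The second term of \eqref{eq:list} is then at most $Cs\,\omega(L/n)$. Since $1\le d=s^2L$, we also have $\log2+s^{-1}\log M\le CLs\log(1/s)$. Properties 2) and 4) give
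\[
R_n(\delta)\le\big(1+Cs\log(1/s)\big)\,\omega(L/n).\qedhere
\]
\end{proof}

The dimension entered only through the length of the list. For bounded densities we can instead build a list from any estimator that succeeds with constant probability. We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen \cite{MOS}, whose use for enlarging decision regions goes back to \cite{LvHV}.

\begin{lemma}[\cite{MOS}]\label{lem:MOS}
Let $P$ be a probability measure and let $Sg=ag+(1-a)\E_Pg$. If $u<v<1$ and $0\le a\le\frac{1-v}{1-u}$, then $\|S^{\otimes m}g\|_{L^u(P^m)}\ge\|g\|_{L^v(P^m)}$ for every $m$ and every bounded $g\ge0$.
\end{lemma}

\begin{theorem}\label{thm:free}
Consider a convex model, with $\V$ of any dimension, such that $P_\theta\le KP_{\theta_0}$ for some $\theta_0\in\Theta$ and all $\theta\in\Theta$. If $0<s\le1/4$, $L\ge s^{-2}$ and $n\ge1/s$, then
\[
R_n(\delta)\ \le\ \Big(1+Cs\log\frac1s\Big)\,\omega(L/n)+\frac{17K}{s^3}\,R_n(1/4).
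\]
In particular, $B_n(\delta)\sim R_n(\delta)\sim\omega(L/n)$ along any sequence of such problems in which $K$ is bounded, $n\to\infty$, $\delta\to0$ and $R_n(1/4)/R_n(\delta)\to0$.
\end{theorem}
\begin{proof}
Write $\theta_\kappa=\kappa\theta+(1-\kappa)\theta_0$. An estimate of $T(\theta_\kappa)$ with error $\rho$ gives an estimate of $T(\theta)$ with error $\rho/\kappa$. Let $m=\lceil sn\rceil\le2sn$. Simulating $n$ samples of $P_{\theta_{s/4}}$ requires a binomial number of samples of $P_\theta$, with mean $sn/4$. This number exceeds $m$ with probability at most $1/4$. Hence
\begin{equation}\label{eq:thin}
R_m(1/2)\le(4/s)\,R_n(1/4).
\end{equation}

Fix $\rho>R_m(1/2)$ and an estimator $\hat T_0$ that attains it. Put $b=s^{-2}$, $a=\frac1{2(1+b)}$ and $\kappa=a/K$. Let $N$ be the kernel that keeps a sample with probability $\kappa$ and otherwise replaces it by a draw from $P_{\theta_0}$. It maps $P_\theta$ to $\tilde P=P_{\theta_\kappa}$. A \emph{trial} passes $X_1,\dots,X_m$ independently through $N$ and applies $\hat T_0$. It succeeds if the result is within $\rho$ of $T(\theta_\kappa)$. Given $X^m$, the probability of success is $f=N^{\otimes m}g$, where $0\le g\le1$ and $\E_{\tilde P^m}g\ge1/2$.

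Since $\tilde P\le(1-\kappa+\kappa K)P_{\theta_0}$, we have $N(\cdot|x)\ge(1-\kappa)P_{\theta_0}\ge(1-a)\tilde P$ for all $x$. Thus $N'=(N-(1-a)\tilde P)/a$ is a Markov kernel that maps $P_\theta$ to $\tilde P$. As operators on functions, $N=N'S$, where $S$ is the operator of Lemma \ref{lem:MOS} for $\tilde P$. Jensen's inequality and the lemma, with $u=-b$ and $v=1/2$, give
\[
\E_{P_\theta^m}f^{-b}\le\E_{\tilde P^m}(S^{\otimes m}g)^{-b}\le\big(\E_{\tilde P^m}\sqrt g\big)^{-2b}\le4^b .
\]
So $f\ge f_0=\frac14(\delta/4)^{1/b}$ with probability at least $1-\delta/4$.

Run $M=\lceil f_0^{-1}\log(4/\delta)\rceil$ conditionally independent trials on the same data. With probability at least $1-\delta/2$, one of them succeeds. This yields a list for Corollary \ref{cor:list} with $r=\rho/\kappa$. Because $L\ge s^{-2}$,
\[
\log M\le s^2L+\log L+C\le CLs^2\log(1/s).
\]
The first term of \eqref{eq:list} is therefore at most $(1+Cs\log(1/s))\,\omega(L/n)$. By \eqref{eq:thin}, as $\rho\downarrow R_m(1/2)$ the second term tends to at most $16K(1+s^{-2})s^{-1}R_n(1/4)\le17Ks^{-3}R_n(1/4)$.

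The last assertion follows from Theorem \ref{thm:lower}, by taking the limit with $s$ fixed and then letting $s\downarrow0$.
\end{proof}

The first of the following examples shows what the negative orders add. The other two show that the hypotheses of Theorems \ref{thm:finite} and \ref{thm:free} on dimension and densities cannot be dropped. Table \ref{tab} compares the three ranges of $\alpha$.

\begin{example}\label{ex:triangle}
Let $\theta$ be a law on the vertices of a Euclidean equilateral triangle of side $2$, and let $T(\theta)$ be its mean. Each sample is erased with probability $(4\delta)^{1/n}$, where $n\ge L$ and $\delta\to0$. With probability $4\delta$ all samples are erased, and a ball of radius below $2/\sqrt3$ misses a vertex. Hence $R_n(\delta)=\omega(L/n)=2/\sqrt3$. No two-point prior certifies a radius above $1$.

For $\alpha>1$, the bound that corresponds to \eqref{eq:EVG} is \cite{EVG23}
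\[
\mathbb P\big(\|\hat T-T(W)\|\le\rho\big)\le\Big((1-\tau_W(\rho))\,e^{I_\alpha(W,X^n)}\Big)^{(\alpha-1)/\alpha}.
\]
For fixed $\rho>1$ and small $\delta$ it is vacuous for every prior and every $\alpha>1$. To see this, let $\tau=\tau_W(\rho)>0$. Let $G_i$ be the event that $T(W)$ is farther than $\rho$ from the midpoint of the side opposite vertex $i$. Each $G_i$ has probability at least $\tau$. On $G_i$, vertex $i$ has mass at least $1/2+\eta$, for some $\eta=\eta(\rho)>0$. So the $G_i$ are disjoint and $\tau\le1/3$. Moreover, on $G_i$ the most frequent vertex in the data is $i$ with probability $1-o(1)$. By Fano's inequality,
\[
I_\alpha(W,X^n)\ge I(W;X^n)\ge\tau\sum_iD(P_{X^n|G_i}\|P_{X^n})\ge3\tau(\log3-o(1))\ge-\log(1-\tau).
\]
\end{example}

\begin{example}
Let $\Theta=[-\frac12,\frac12]^d$ with the Euclidean norm, $T(\theta)=\theta$ and $P_\theta(i,\pm1)=(1\pm\theta_i)/(2d)$. Fix $d$ and $L\ge1$, and let $n\to\infty$. The chain rule and Pinsker's inequality give $\omega(L/n)^2\le(2+o(1))dL/n$. By the local asymptotic minimax theorem \cite{lecam}, $\liminf nR_n(\delta)^2/d$ is at least the upper $\delta$-quantile of $\chi^2_d$. Writing $\chi^2_d=\chi_2^2+\chi^2_{d-2}$ shows that this quantile is at least $2L+d/2$ for large $d$. Hence $\liminf R_n(\delta)/\omega(L/n)\ge\sqrt{1+d/(4L)}$, and \eqref{eq:main} can fail when $L/d$ stays bounded.
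\end{example}

\begin{example}
Let $\theta$ be a law on $\{1,\dots,k\}$, and let $T(\theta)=\theta$ with the maximum norm. Take $n\ge L\ge3$ and $\eta=L/(4n)$. To generate a sample, draw $j\sim\theta$. With probability $\eta$ reveal $j$, and otherwise reveal a uniform $x\in\{\pm1\}^k$ conditioned on $x_j=1$.

Pinsker's inequality, applied to the coordinates of $x$, gives $\omega(L/n)\le2\sqrt{L/n}$. Counting the revealed labels gives $R_n(1/4)\le4/\sqrt L$. However, with probability at least $e^{-L/3}$ no label is revealed. If $k$ is large enough, a second point mass then fits the data with probability at least $1/2$. The uniform prior on point masses thus gives $R_n(\delta)\ge1/2$. So $R_n(\delta)\le C(\omega(L/n)+R_n(1/4))$ is false for general convex models.
\end{example}

\begin{table}[h]
\caption{The three ranges of $\alpha$ in dominated convex models with $L\gg d$}
\label{tab}
\centering
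\begin{tabular}{|l||l|l|l|}
\hline
Order & $\alpha<0$ & $0<\alpha<1$ & $\alpha>1$\\ \hline
Role & lower bound & upper bound & lower bound\\
Sharp constant & yes, as $\alpha\uparrow0$ & yes, as $\alpha\downarrow0$ & not in general\\
Reference & Theorem \ref{thm:lower} & Theorems \ref{thm:sets} and \ref{thm:finite} & Example \ref{ex:triangle}\\ \hline
\end{tabular}
\end{table}

\section{Means Without a Variance}
Fix $1<p<2$. Let $\Theta$ be the set of laws on $\mathbb R^d$ such that $\E|\langle v,X\rangle|^p\le1$ for every Euclidean unit vector $v$. Let $T$ be the mean, with the Euclidean norm. For sharp constants in the scalar problem see \cite{BFLS,vPZ}; our concern is the dependence on $d$.

\begin{theorem}\label{thm:heavy}
For fixed $p\in(1,2)$ and $d$ there is a constant $c_{p,d}$ such that
\[
R_n(\delta)=(c_{p,d}+o(1))\,(L/n)^{1-1/p}\qquad\text{as }L\to\infty\text{ and }L/n\to0 .
\]
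Here $c_{p,1}=\sqrt p\,(2-p)^{1/p-1/2}$ and $c_{p,1}\le c_{p,d}\le\sqrt2\,c_{p,1}$. Restricting the modulus to pairs gives the constant $c_{p,1}$ in every dimension. Nevertheless, $c_{p,d}>c_{p,1}$ for all $d\ge d_0(p)$.
\end{theorem}
\begin{proof}
\emph{Reduction to $\omega$.} The model is not dominated. Round each sample randomly and without bias to $\eta\mathbb Z^d$, and divide by $1+\eta\sqrt d$. This maps the model into a dominated convex submodel and divides the means by $1+\eta\sqrt d$. Letting $\eta\downarrow0$ shows that Theorem \ref{thm:finite} still holds. So $R_n(\delta)\sim\omega(L/n)$.

\emph{Existence of the constant.} Put $h(t)=1-e^{-t}$ and $b=1-1/p$, and let $\delta_0$ be the point mass at $0$. If $D(Q\|P)\le u$ and $0<\eta\le1$, the log-sum inequality gives
\begin{equation}\label{eq:dilute}
h\big(D(Q'\|P')\big)\le\eta h(u)\quad\text{for}\quad P'=(1-\eta)\delta_0+\eta P,\quad Q'\propto(1-\eta)\delta_0+\eta e^{-u}Q .
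\end{equation}
Dilating $P'$ and $Q'$ by $\eta^{-1/p}$ restores the $p$-th moments, and the mean has then been multiplied by $\eta^b$. Hence $\omega(t)/h(t)^b$ is non-increasing in $t$. As $t\downarrow0$ it tends to
\[
c_{p,d}=\sup_{t>0}\ \omega(t)/h(t)^b .
\]

\emph{Pairs.} Suppose $D(Q\|P_\pm)\le t$. Let $\bar P=(P_++P_-)/2$ and write $dP_\pm=(1\pm\zeta)\,d\bar P$. Jensen's inequality gives $\E_{\bar P}\sqrt{1-\zeta^2}\ge e^{-t}$. Elementary calculus gives
\[
\max_{0<x\le1}\ x\,\big(1-\sqrt{1-x^2}\big)^{-b}=\sqrt p\,(2-p)^{1/p-1/2}=:c_*,
\]
attained at $z=\sqrt{1-y^2}$, where $y=p-1$. For a unit vector $v$, H\"older's inequality yields
\[
\tfrac12\langle v,T(P_+)-T(P_-)\rangle=\E_{\bar P}[\zeta\langle v,X\rangle]\le\big(\E_{\bar P}|\zeta|^{1/b}\big)^b\le c_*\,h(t)^b .
\]
Equality holds at $t=-\log y$ when $P_\pm$ and $Q$ are laws of signs with means $\pm z$ and $0$. By \eqref{eq:dilute} it is also attained at all smaller $t$. This proves the statement about pairs and shows that $c_{p,1}=c_*\le c_{p,d}$. Jung's theorem gives $c_{p,d}\le\sqrt2\,c_*$.

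\emph{Strict inequality.} From here on, implied constants depend only on $p$. Write $m(\cdot)$ for the $p$-th absolute moment of a law on $\mathbb R$. For small $\sigma>0$, let $\pi_\sigma$ and $\nu_\sigma$ be the laws of $\xi-\sigma$, where $\xi$ is a sign with mean $\sigma$ and $z$ respectively. Then $\pi_\sigma$ is centred, and up to $O(\sigma^2)$
\[
m(\pi_\sigma)=1,\qquad m(\nu_\sigma)=1-pz\sigma,\qquad u_\sigma:=D(\pi_\sigma\|\nu_\sigma)=-\log y-\sigma\artanh z .
\]
Let $G(\sigma)=(z-\sigma)\,m(\nu_\sigma)^{-1/p}\,h(u_\sigma)^{-b}$. Then $G(0)=c_*$. Since $b=y/(1+y)$,
\begin{equation}\label{eq:gain}
(\log G)'(0)=-\frac1z+z+\frac{by}{1-y}\artanh z=\frac{y^2}{z^2}\,(\artanh z-z)>0 .
\end{equation}

Fix $A$ with $A(1/y-1)>pz$. Apply \eqref{eq:dilute} to $(Q,P)=(\pi_\sigma,\nu_\sigma)$ with $\eta=1-A\sigma$, and call the resulting laws $\pi$ and $\nu$. Their masses at zero are $A\sigma/y+O(\sigma^2)$ and $A\sigma$. So $\pi$ is centred, and for small $\sigma$
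\begin{equation}\label{eq:ratio}
m(\pi)\le m(\nu)=1-O(\sigma),\qquad\frac{\int x\,d\nu}{m(\nu)^{1/p}\,h(D(\pi\|\nu))^b}\ge G(\sigma).
\end{equation}
Let $Z_1,\dots,Z_d$ be independent, one with law $\nu$ and the others with law $\pi$. We claim that, uniformly in $d$ and in the unit vector $v$,
\begin{equation}\label{eq:khin}
\E|\langle v,Z\rangle|^p\le m(\nu)+O(\sigma^2).
\end{equation}
Let $v_k$ have the largest absolute value. Put $x=\sqrt{1-v_k^2}$ and $Y=\sum_{l\ne k}v_lZ_l$. The $Z_l$ are bounded and all but one are centred. Therefore $\E Y=O(x)$, $\E Y^2=x^2(1+O(\sigma))$ and $\E|Y|^3=O(x^3)$.

Suppose first that $x$ is small. The event $Z_k=0$ contributes $O(\sigma x)$. On its complement, expand $|v_kZ_k+Y|^p$ to second order in $Y$, with remainder $O(|Y|^3)$. If $Z_k\sim\nu$, the linear term vanishes because $\E Y=0$. If $Z_k\sim\pi$, it is $O(\sigma x)$ because $\E[|Z_k|^{p-1}\operatorname{sign}Z_k]=O(\sigma)$. Thus
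\begin{align*}
\E|\langle v,Z\rangle|^p&\le(1-x^2)^{p/2}m(\nu)+\tfrac{p(p-1)}2x^2+O(\sigma x+x^3)\\
&\le m(\nu)-\tfrac{p(2-p)}2x^2+O(\sigma x+x^3).
\end{align*}
This gives \eqref{eq:khin} for $x\le x_0(p)$.

Now suppose $x>x_0$, and let $S$ be the sum $\langle v,Z\rangle$ at $\sigma=0$. Coupling coordinatewise gives $\E(\langle v,Z\rangle-S)^2=O(\sigma)$. At $\sigma=0$ the $Z_l$ are signs, and the products $Z_lZ_{l'}$, $l<l'$, are centred and orthonormal. Hence
\[
\E S^2=1,\qquad\E(S^2-1)^2=2\Big(1-\sum_lv_l^4\Big)\ge2x_0^2,\qquad\E S^6=O(1).
\]
For some $c>0$ and all $w\ge0$ we have $w^{p/2}\le1+\frac p2(w-1)-c\frac{(w-1)^2}{1+w}$. Taking $w=S^2$ and using the Cauchy--Schwarz inequality gives $\E|S|^p\le1-c'$, with $c'=c'(p)>0$. For small $\sigma$ this proves \eqref{eq:khin} in the second case too.

Finally, let $P_i$ be the law of $Z$ with $\nu$ in position $i$, and let $Q=\pi^d$. Then $D(Q\|P_i)=D(\pi\|\nu)$. By \eqref{eq:khin}, a common dilation by $(m(\nu)+O(\sigma^2))^{-1/p}$ puts every $P_i$ in the model. Their means are equal multiples of the $d$ coordinate vectors, and these vectors have radius $\sqrt{1-1/d}$. By \eqref{eq:ratio},
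\[
c_{p,d}\ge\sqrt{1-1/d}\,\big(G(\sigma)-O(\sigma^2)\big).
\]
By \eqref{eq:gain}, this exceeds $c_*$ if we first fix a small $\sigma$ and then take $d$ large.
\end{proof}

\section{Conclusion}
For affine functionals of dominated convex models, the negative-order bound of \cite{EVG} gives the minimax quantile with the sharp constant whenever $\log(1/\delta)$ is large compared with the dimension. With bounded densities the same is true in any dimension, once the high-confidence risk is much larger than the constant-confidence risk. In both cases the answer is the modulus $\omega$, which involves only one observation. Evaluating it is a separate problem in each model. For means without a variance we showed that the constant depends on the dimension, but we have not found the value of $c_{p,d}$ for $d\ge2$.

\end{document}
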